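\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\Ae}{\mathcal A_{\mathrm e}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title{Sharp Limits of Covering Sets in Non-Stationary Linear and Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detection Augmented Learning (DAL) restarts a stationary bandit algorithm when it detects a change on a small covering set of actions. We ask how much of a change the best covering set can see. With $d$ items, full-bandit feedback and $d+k$ probes, the worst-case visible fraction is $(1+o(1))\sqrt k/d$ whenever $1\ll k\ll d/\log d$. Actions of only three items attain this value, so they are asymptotically as hard to monitor as arbitrary vectors. For triples, the fraction remains polynomially small under every linear budget of probes. We then determine the cost in regret. Against one change of constant size, DAL with a spanning set suffers $\Omega(d^{3/2}\sqrt T)$ regret for every choice of basis, detector and exploration frequency, although the stationary rate is $\tO(\sqrt{dT})$. Bandit-driven probing of a basis still suffers $\Omega(d\sqrt T)$, and in linear bandits so does round-robin probing of any covering set. These rates are tight up to logarithms. Combining $2d$ probes with a randomized, non-uniform schedule restores the stationary rate.
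\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} structure lets a bandit algorithm learn about many actions by playing a few. In a linear bandit (LB), an agent chooses $A_t$ from a finite set $\A\subset\mathbb R^d$ and observes $\ip{\theta_t}{A_t}$ plus $\sigma$-sub-Gaussian noise, independent across rounds. Its dynamic regret is
\[
R_T:=\mathbb E\Big[\sum_{t=1}^T\max_{a\in\A}\ip{\theta_t}{a}-\ip{\theta_t}{A_t}\Big].
\]
Combinatorial full-bandits (CFBs) are the special case in which $\theta_t\in[0,1]^d$ and each action is a set of at most $K$ items, identified with its incidence vector. In the piecewise stationary (PS) setting, the environment is fixed in advance and changes only at rounds $\nu_1<\dots<\nu_{N_T}$, with $\nu_0:=1$.

Gerogiannis, Huang, Bose and Veeravalli~\cite{dal} handle such changes with Detection Augmented Learning (DAL). It periodically plays a \emph{covering set} $\Ae\subseteq\A$ and restarts a stationary learner when the rewards of one of these \emph{probes} shift. For LBs and CFBs, they take $\Ae$ to be a basis of the action span, and obtain regret $\tO(d\sqrt{N_TT})$, with $K$ fixed in CFBs. This rate treats the shift $\Delta_{\mathrm c}$ seen by the probes as a constant. For H\"older, semi-bandit and graph models, they bound $\Delta_{\mathrm c}$ in terms of the actual size of the change. For LBs and CFBs they show only that it is positive, and caution that spanning gives no uniform margin. They also observe experimentally that choosing probes adaptively shortens detection. We study how far a better basis, more probes, or a better probing rule can take this design.

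For arbitrary vectors, much of the geometry is known. A barycentric spanner~\cite{ak} is a basis that sees a $1/d$ fraction of every change, and $\mathcal O(d)$ probes can see a fraction of order $1/\sqrt d$~\cite{barvinok,kpuu}. Maximum-volume selection~\cite{dhm,bmv} interpolates between the two. The nearly orthogonal systems of Bukh and Cox~\cite{bc} show that the resulting order cannot be improved. Those examples are unrestricted real vectors, and sparse actions can behave much better: for $K=2$, graph spanners~\cite{althofer} give $\mathcal O(d)$ probes that see a fraction of order $1/\log d$. One might therefore expect CFBs with small $K$ to be easy to monitor.

\textbf{Contributions.} We show that this expectation fails at $K=3$. Our main construction is a family of triples that matches the maximum-volume guarantee, including its leading constant (Theorem~\ref{thm:sharp}). It encodes the mutually unbiased bases of Wocjan and Beth~\cite{wb} in a fast Hadamard transform circuit. Encoding dense linear maps by sparse equations is a familiar device (see, e.g.,~\cite{kz}); here the encoding must also leave every auxiliary action indispensable. For larger covering sets, we derive polynomial losses from the $\ell_p$ theory of expander matrices~\cite{bgiks,agr,gmm} (Theorem~\ref{thm:large}). We then convert these examples into regret lower bounds, using the window argument of Garivier and Moulines~\cite{gm}, and give a modification of DAL that matches them (Table~\ref{tab}). The regret lower bounds concern algorithms that monitor a fixed covering set. They do not apply to methods that re-explore the whole action set, such as~\cite{opkb}.

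\section{The Covering-Set Framework}

\textbf{Round-Robin DAL.} Let $\Ne=|\Ae|$. After $j-1$ restarts, DAL repeats a cycle of $\lceil\Ne/\alpha_j\rceil$ rounds. It plays each probe once and gives the remaining rounds to a stationary algorithm $\B$, which sees only its own observations. Each probe's history is passed to a separate detector, whose false-alarm probability over the horizon is at most $\delta_{\mathrm F}$. An alarm resets $\B$ and all histories. By \emph{round-robin DAL} we mean this algorithm with any $\Ne\ge2$, any frequencies $\alpha_j\in(0,1]$, and any detector with $\delta_{\mathrm F}\le1/T$. This includes the tuning analyzed in~\cite{dal}.

\textbf{Cover-Based Algorithms.} More generally, a \emph{cover-based algorithm} either plays an action of $\Ae$ or advances $\B$ in each round, and may reset $\B$ at any time. These decisions can be randomized and can use all past observations jointly. The class contains the bandit-driven and all-observation variants in~\cite{dal}. Throughout, $\Ae$ is a deterministic function of $\A$ and $T$.

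\textbf{Relative Margin.} For a parameter change $\delta$ and a set $S\subseteq\A$, write $\|\delta\|_S=\max_{a\in S}|\ip{\delta}{a}|$. We call $\|\delta\|_\A$ the \emph{size} of the change, and define
\[
\kappa(\Ae):=\inf_{\delta:\|\delta\|_\A>0}\frac{\|\delta\|_{\Ae}}{\|\delta\|_\A}.
\]
If all changes have size at least $L$, then $\Delta_{\mathrm c}\ge\kappa(\Ae)L$. Let $\kappa_{\mathrm{lin}}(d,m)$ be the infimum of $\max_{|\Ae|\le m}\kappa(\Ae)$ over finite $\A\subset\mathbb R^d$. Let $\kappa_K(d,m)\ge\kappa_{\mathrm{lin}}(d,m)$ be the same infimum over CFB families with at most $K$ items per action.

\section{Theoretical Limits}

\subsection{On the Best Possible Margin}

We begin with the known guarantee, in the form that we need. All proofs are in the Appendix.

\begin{proposition}[Maximum-volume selection; cf.~\cite{dhm,bmv}]\label{prop:vol}
For every finite $\A\subset\mathbb R^d$ and $m\ge d$, there are $a_1,\dots,a_m\in\A$, possibly repeated, such that for all $\delta$,
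\[
\frac1m\sum_{i=1}^m\ip{\delta}{a_i}^2\ge w^2\|\delta\|_\A^2,
\qquad w=w(d,m):=\sqrt{\frac{m-d+1}{md}}.
\]
In particular, $\kappa_{\mathrm{lin}}(d,m)\ge w(d,m)$.
\end{proposition}

The number $w(d,m)$ is the Welch bound~\cite{welch} on the coherence of $m+1$ unit vectors in $\mathbb R^d$. To show that triples meet it, we build families in which any one action can change while all the others barely move.

\begin{definition}
For $\varepsilon<1$, a CFB family is \emph{$(\varepsilon,B)$-isolated} if each action $a$ has a witness $\delta^a\in[-B,B]^d$ with $\ip{\delta^a}{a}=1$ and $|\ip{\delta^a}{a'}|\le\varepsilon$ for all $a'\ne a$. It is \emph{anchored} if some action $a_0$ has an item that lies in no other action, and every $\delta^a$ with $a\ne a_0$ vanishes on the items of $a_0$.
\end{definition}

Every proper subset of such a family has relative margin at most $\varepsilon$. The bound $B$ allows changes of constant size within $[0,1]^d$. The anchor will be the optimal action before the change.

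\begin{theorem}\label{thm:sharp}
There are absolute constants $c_0,d_0>0$ such that, for $d\ge d_0$ and $0\le k\le c_0d/\log d$, there is an anchored $(\varepsilon,13)$-isolated family of at least $d+k+2$ triples on $d$ items, with $\varepsilon\le16\sqrt{k+1}/d$. Hence $\kappa_3(d,d+k)=\Theta(\sqrt{k+1}/d)$ in this range. Moreover, if $k\to\infty$ and $k=o(d/\log d)$, then
\[
\kappa_3(d,d+k)\sim\kappa_{\mathrm{lin}}(d,d+k)\sim\frac{\sqrt k}{d}.
\]
\end{theorem}

Thus, near the minimal number of probes, restricting actions to three items gives no asymptotic advantage. A polynomial loss also persists for every linear budget.

\begin{theorem}\label{thm:large}
(a) For fixed $K\ge3$ and $C\ge1$,
\[
\kappa_K(d,\lfloor Cd\rfloor)\le d^{-\gamma_*+o(1)},
\qquad\gamma_*=\frac{\log(K-1)}{\log(CK(K-1))}.
\]
(b) For all large $d$, there is an anchored $(e^{-\sqrt{\log d}/11},6)$-isolated family of at least $\frac d4e^{\sqrt{\log d}}$ triples, in addition to the anchor, on at most $d$ items.
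\end{theorem}

As $K$ grows, $\gamma_*$ tends to $1/2$, the exponent guaranteed by Proposition~\ref{prop:vol} for $C>1$.

\begin{remark}
Three items are necessary in Theorem~\ref{thm:large}. View the two-item actions as edges of a graph. Its bipartite double cover has a spanner with $\mathcal O(d)$ edges and stretch $\mathcal O(\log d)$~\cite{althofer}. Each action is the alternating sum of the edges along a spanner path of odd length $\mathcal O(\log d)$. Adding the feasible singletons gives $\mathcal O(d)$ probes with relative margin $\Omega(1/\log d)$.
\end{remark}

\subsection{On the Regret of Cover-Based Algorithms}

A lower bound must exclude the case in which $\B$ finds changes by itself, either by exploring persistently or by being restarted without evidence.

\begin{assumption}\label{ass}
On each stationary instance with a unique optimal action, as $T\to\infty$, the probability of any reset tends to zero, and a run of $\B$ for $T$ steps selects suboptimal actions $o(\sqrt{T/\log T})$ times in expectation.
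\end{assumption}

The first condition is automatic for round-robin DAL. The second holds for LinUCB~\cite{oful} and phased elimination~\cite[Ch.~22]{ls} at confidence level $1-1/T$, for which the count is polylogarithmic.

Call an environment \emph{simple} if its observation noise is standard Gaussian and it has at most one change, which has size $1/26$ and occurs after round $T/2$. Below, $c>0$ is an absolute constant.

\begin{theorem}\label{thm:regret}
Fix $d$, $k$ and the family of triples in Theorem~\ref{thm:sharp}. Consider a cover-based algorithm with $\Ne\le d+k$ that satisfies Assumption~\ref{ass}. For all large $T$, some simple environment has
\[
R_T\ge c\,d\sqrt{\frac{T}{k+1}}.
\]
If the algorithm is round-robin DAL, some simple environment has
\[
R_T\ge c\,d^{3/2}\sqrt{\frac{T\log T}{k+1}}.
\]
\end{theorem}

The case $k=0$ covers every spanning set allowed in~\cite{dal}. Their theorem is not contradicted, since its constants depend on $\Delta_{\mathrm c}$. However, no choice of basis, detector or frequencies makes the rate $\tO(d\sqrt T)$ uniform over changes of constant size. Enlarging the covering set helps, but does not recover the stationary rate under round-robin probing.

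\begin{theorem}\label{thm:any}
On each action set below, round-robin DAL with any covering set, under Assumption~\ref{ass}, has the stated regret in some simple environment for all large $T$.

(a) On the triples of Theorem~\ref{thm:large}(b), $R_T\ge c\,e^{\sqrt{\log d}/11}\sqrt{dT\log T}$.

(b) When $d-1\ge4$ is a power of four, on a set of at most $d^2$ unit vectors in $\mathbb R^d$, with $\|\theta_t\|_2\le1$, $R_T\ge c\,d\sqrt{T\log T}$.
\end{theorem}

All of these action sets have size polynomial in $d$, so phased elimination has stationary regret $\tO(\sqrt{dT})$ on them~\cite[Ch.~22]{ls}.

\subsection{On Attaining the Limits}

Fix $0\le k\le d$ and take the $m=d+k$ probes of Proposition~\ref{prop:vol}, with a separate history for each entry of the list. A \emph{sweep} plays the $i$th probe $n_i$ times and has length $M=\sum_in_i$. We consider two sweeps, each with a cost parameter $\Gamma$.

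\textbf{Round-Robin Sweep.} Set $n_i=1$ and $\Gamma=m/w^2=\Theta(d^3/(k+1))$.

\textbf{Harmonic Sweep.} Shuffle the probes uniformly at random, once. Set $n_i=\lceil m/i\rceil$ and $\Gamma=1/w^2=\Theta(d^2/(k+1))$. This is a form of Levin's work investment strategy~\cite{goldreich}. A change concentrated on a few probes is large enough to be seen from few samples. A change spread over many probes is likely to affect one that is sampled heavily.

After $j-1$ restarts, a sweep begins every $Q_j=\lceil M\max\{1,\sqrt{T/(j\Gamma)}\}\rceil$ rounds, and $\B$ plays in between. A detector raises an alarm if, for some $n$, the means of its last $n$ observations and of the preceding $n$ differ by more than $\sigma\sqrt{24\log T/n}$. The algorithm uses neither the number nor the size of the changes. As in~\cite{dal}, its guarantee requires separated changes. Let $H_m=\sum_{i\le m}1/i$ and $Q_0=0$, and let $\bar\Delta$ bound the reward gaps.

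\begin{theorem}\label{thm:upper}
Let $T\ge3$, and let $\B$ have a concave, increasing bound $R_\B(n)$ on its expected stationary regret for $n\le T$. Suppose that every change has size at least $L$ and that $\nu_j-\nu_{j-1}\ge u(Q_{j-1}+Q_j)$ for $j\in[N_T]$, where
$u=\lceil400\sigma^2\Gamma H_m\log^2T/(mL^2)\rceil$.
Then, with either sweep,
\[
R_T\le(N_T+1)R_\B\Big(\frac{T}{N_T+1}\Big)
+\tO\Big(\bar\Delta\Big(1+\frac{\sigma^2}{L^2}\Big)\sqrt{\Gamma(N_T+1)T}\Big).
\]
\end{theorem}

Simple environments meet the separation condition for large $T$. Both parts of Theorem~\ref{thm:regret}, and Theorem~\ref{thm:any}(b), are therefore tight up to logarithms. With $2d$ probes, the harmonic sweep has $\Gamma\le2d$. It then turns a stationary rate $\tO(\sqrt{dT})$ into $\tO(\sqrt{d(N_T+1)T})$ for separated changes of constant size.

\begin{table}[t]
\centering
\caption{Optimal worst-case coefficient of $\sqrt T$ in simple environments with polynomially many actions, up to logarithms.}
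\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Probes}&\textbf{Round-Robin DAL}&\textbf{Any Probing Rule}&\textbf{Hard Instance}\\\hline
$d$&$d^{3/2}$&$d$&CFB, $K=3$\\
$d+k$, with $k\le c_0d/\log d$&$d^{3/2}/\sqrt{k+1}$&$d/\sqrt{k+1}$&CFB, $K=3$\\
Unrestricted&$d$&$\sqrt d$&LB\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the rates. The lower bound in its last entry is the classical one for $d$ arms~\cite[Ch.~15]{ls}. In every row, the best probing rule improves on round-robin by a factor $\sqrt d$. This identifies the worst-case gain available to the bandit-driven exploration proposed in~\cite{dal}.

\section{Summary and Outlook}

We determined the worst-case detection margin of covering sets with up to order $d/\log d$ more probes than items, and showed that triples are asymptotically extremal. The resulting regret bounds reveal two separate costs in DAL, each a factor $\sqrt d$: using only a basis, and sampling all probes equally. A modest change to the algorithm removes both.

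Several questions remain open. For fixed $K$ and $C>1$, we locate the exponent of $\kappa_K(d,Cd)$ only between $\gamma_*$ and $1/2$. Accordingly, we do not know whether Theorem~\ref{thm:any}(a) is tight. Our regret lower bounds use a single change and horizons that are large relative to $d$. They also let the environment depend on the covering set, so they do not settle what a hidden, randomly drawn basis can achieve.

\appendices
\section{Proofs of the Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:vol}}

Work in the span of $\A$, of dimension $r\le d$. Choose the list to maximize $\det V$, where $V=\sum_{i\le m}a_ia_i^\top$. For any $a_{m+1}=a\in\A$, let $V'=V+aa^\top$. The matrix determinant lemma and maximality give
\[
(m+1-r)\det V'=\sum_{i=1}^{m+1}\det(V'-a_ia_i^\top)\le(m+1)\det V.
\]
Since $\det V'=(1+a^\top V^{-1}a)\det V$, we obtain $a^\top V^{-1}a\le r/(m+1-r)\le d/(m+1-d)$. The claim follows from $\ip{\delta}{a}^2\le(a^\top V^{-1}a)(\delta^\top V\delta)$.

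\subsection{Proof of Theorem~\ref{thm:sharp}}

We first explain how a circuit defines a family of actions. We then construct the circuit, find the witnesses, bound their entries, and choose the parameters.

\noindent$\bullet$ \emph{From circuits to actions.}
Consider a directed acyclic graph with source set $P$ and out-degrees at most two. Label each source $z$ by the unit vector $\phi(z)=e_z\in\mathbb R^P$, and every other node $v$ by
\[
\phi(v)=-\sum_{u\to v}\phi(u).
\]
The items are the non-source nodes. Each node $u$ defines an action $a_u$, consisting of its out-neighbors and, unless it is a source, itself. Each action has at most three items, and there are $|P|$ more actions than items.

Given a real function $F$ on the nodes, define $y$ in reverse topological order by
\begin{equation}\label{eq:back}
y_u=F(u)-\sum_{u\to v}y_v.
\end{equation}
Rearranging gives
\begin{equation}\label{eq:adj}
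\sum_uF(u)\phi(u)=\sum_vy_v\Big(\phi(v)+\sum_{u\to v}\phi(u)\Big)=\sum_{z\in P}y_z\phi(z).
\end{equation}
If the left side is zero, then $y$ vanishes on the sources. Its restriction $\delta$ to the items then satisfies $\ip{\delta}{a_u}=F(u)$ for every $u$.

\noindent$\bullet$ \emph{The circuit.}
Fix integers $b\ge2$, $\ell\ge1$ and $s=p_1\cdots p_h\ge2$, with each $p_j\in\{2,12\}$. Let $\mathsf H_p$ be a Hadamard matrix of order $p$. Let $q$ be the least integer with $q\ge s$ and $q\equiv1\pmod{(b-1)!}$. Set $P=\mathbb Z_q\times[s]$, and define the \emph{lines}
\[
\Lambda_{i,c}=\{(c+ix,x):x\in[s]\},\qquad 0\le i<b,\quad c\in\mathbb Z_q.
\]
The lines of each \emph{direction} $i$ partition $P$. Lines of distinct directions $i,i'$ share at most one point, because $i-i'$ is invertible modulo $q$ and $s\le q$.

A \emph{relay} of a node $u$ with $p$ outlets is a path $u\to u_1\to\dots\to u_{2p}$ of new nodes. Its $x$th outlet is the pair $u_{2x-1},u_{2x}$, whose labels are $-\phi(u)$ and $\phi(u)$. An arc from one member of the pair adds $\phi(u)$, with either desired sign, to the label of another node. Each outlet will be used once, so out-degrees remain at most two.

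Give every source a relay with $b$ outlets, and identify $[s]$ with $[p_1]\times\dots\times[p_h]$. For each line $\Lambda$, create \emph{layer nodes} $(\Lambda,j,x)$, for $0\le j\le h$ and $x\in[s]$. Feed $(\Lambda,0,x)$ from the relay of the $x$th point of $\Lambda$, so that it has the same label as that point. For $j\ge1$, give each node of layer $j-1$ a relay with $p_j$ outlets, and connect these so that
\[
\phi(\Lambda,j,x)=\sum_{x'}\mathsf H_{p_j}(x_j,x'_j)\,\phi(\Lambda,j-1,x'),
\]
where $x'$ ranges over the indices agreeing with $x$ outside digit $j$. Finally, attach to each node of layer $h$ a \emph{tail}, a path of $\ell$ new nodes. The number of items is
\[
d'=bqs(G+\ell),\qquad G=3+\sum_{j=1}^h(2p_j+1)\le3+25\log_2s.
\]

The labels in layer $j$ of a line are the rows of $\mathsf H_{p_1}\otimes\dots\otimes\mathsf H_{p_j}\otimes I$, placed on that line. Assign sources and their relays to direction $0$, and every other node to the direction of its line. The following properties hold.
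\begin{enumerate}
\item Each label has entries in $\{0,\pm1\}$ and is supported on one line of its direction. Thus $|\ip{\phi(u)}{\phi(v)}|\le1$ for nodes of distinct directions.
\item For each direction and layer, the labels form an orthogonal basis of $\mathbb R^P$. In layer $h$, their squared norm is $s$.
\item There is at most one directed path between any two nodes. Indeed, a path that enters a line's circuit stays in it, and digit $j$ can change only on entering layer $j$.
\end{enumerate}

\noindent$\bullet$ \emph{The witnesses.}
Fix any node $u_0$, with direction $i$ and label $\phi_0$. Let $\mathcal T_{i'}$ be the set of tail nodes of direction $i'$. A tail repeats a layer-$h$ label $\ell$ times, up to sign. Property 2 therefore gives
\begin{equation}\label{eq:frame}
\sum_{v\in\mathcal T_{i'}}\ip{\phi_0}{\phi(v)}\phi(v)=\ell s\,\phi_0.
\end{equation}
Let $F^{(1)}$ be the indicator of $u_0$. Define
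\[
F^{(2)}(v)=-\varepsilon\ip{\phi_0}{\phi(v)}\quad\text{for }v\in\bigcup_{i'\ne i}\mathcal T_{i'},
\qquad\varepsilon=\frac1{(b-1)\ell s},
\]
and set $F^{(2)}=0$ elsewhere. By~\eqref{eq:frame}, $F=F^{(1)}+F^{(2)}$ makes the left side of~\eqref{eq:adj} vanish. The resulting $\delta$ has $\ip{\delta}{a_{u_0}}=1$. By Property 1, it changes every other action by at most $\varepsilon\le1/2$. In particular, the actions are distinct.

\noindent$\bullet$ \emph{Bounding the entries.}
Write $y=y^{(1)}+y^{(2)}$ for the corresponding solutions of~\eqref{eq:back}. The value $y^{(1)}_u$ is a signed count of paths from $u$ to $u_0$, so $|y^{(1)}_u|\le1$ by Property 3.

The function $y^{(2)}$ vanishes on the layer nodes of direction $i$. For $i'\ne i$, apply the calculation in~\eqref{eq:adj} to the subgraph consisting of one layer of direction $i'$ and all its descendants. Together with~\eqref{eq:frame}, it yields
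\[
\sum_{u\text{ in this layer}}y^{(2)}_u\phi(u)=-\frac{\phi_0}{b-1}.
\]
Properties 1 and 2 imply $|y^{(2)}_u|\le1/(b-1)$ on this layer. At a relay node, $y^{(2)}$ is a signed sum of its values at layer nodes fed by that relay. Its magnitude is thus at most $1$ in a source relay and at most $12$ in any other relay. On tails, it is at most $\ell\varepsilon\le1$. Hence $\|\delta\|_\infty\le13$.

\noindent$\bullet$ \emph{Choosing the parameters.}
Let $s$ be the least number of the form $2^\alpha12^\beta$, with integers $\alpha,\beta\ge0$, such that $s^2\ge k+4$. Set $\ell=\lfloor(d-3)/(bqs)\rfloor-G$, so that $d'\le d-3$.

Add $d-2-d'\ge1$ items, each with its own singleton action and its indicator as witness. Add two more items, and use them to pad all smaller actions to triples. Extend all witnesses by zero. Any padded new singleton is an anchor. There are now $d$ items, each in some action, and $d+qs-2\ge d+k+2$ actions.

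For the first claim, take $b=2$, so that $q=s\le4\sqrt{k+1}$. For small enough $c_0$ and large enough $d_0$, we have $4s^2(G+1)\le d-6$. Then $\ell\ge d/(4s^2)$ and $\varepsilon\le4s/d\le16\sqrt{k+1}/d$. Proposition~\ref{prop:vol} gives the matching order.

For the asymptotic claim, fix $b$. Since $\log_212$ is irrational, the ratios of consecutive numbers $2^\alpha12^\beta$ tend to one. Thus $q\sim s\sim\sqrt k$. Also $bqsG=o(d)$, so $\ell\sim d/(bqs)$ and
\[
\varepsilon\sim\frac{b}{b-1}\cdot\frac{\sqrt k}{d}.
\]
Since $b$ is arbitrary and $w(d,d+k)\sim\sqrt k/d$, the result follows.

\subsection{Proof of Theorem~\ref{thm:large}}

The first two steps adapt the expander arguments of~\cite{bgiks,agr,gmm}. Duality then supplies bounded witnesses.

\noindent$\bullet$ \emph{Expansion.}
Fix $\lambda\in(1,2)$ and an integer $D\ge2$. Take $K$ groups of $n_0=\lfloor d/K\rfloor-1$ items, and $n=Dn_0$ actions. Independently for each group, assign one item to each action, uniformly subject to using every item exactly $D$ times.

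Expose the $Kj$ items of $j\le n_0$ specified actions in sequence. Each repeats an earlier item with conditional probability at most $j/n_0$. Hence the probability that some $j$ actions cover fewer than $(K-\lambda)j$ items is at most
\[
\binom nj2^{Kj}(j/n_0)^{\lambda j}\le\big[e2^KD(j/n_0)^{\lambda-1}\big]^j.
\]
This is at most $3^{-j}$ for $j\le s:=\lfloor n_0(3e2^KD)^{-1/(\lambda-1)}\rfloor$. We may therefore fix a family in which any $j\le s$ actions cover at least $(K-\lambda)j$ items. Let $X$ be its item-by-action incidence matrix.

\noindent$\bullet$ \emph{A norm inequality.}
Let $\gamma\in(0,1)$ and $p=1/(1-\gamma)$. For $x\in\mathbb R^n$ with at most $s$ nonzero entries, integrating the expansion bound over the level sets of $|x_a|^p$ gives
\[
\sum_v\max_{a\ni v}|x_a|^p\ge(K-\lambda)\|x\|_p^p.
\]
In each sum $(Xx)_v$, separate one term of largest magnitude. Over all $v$, the $p$th powers of the remaining magnitudes total at most $\lambda\|x\|_p^p$. H\"older's inequality and the triangle inequality yield
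\[
\|Xx\|_p\ge\beta\|x\|_p,\qquad\beta:=(K-\lambda)^{1-\gamma}-\lambda^{1-\gamma}(D-1)^\gamma.
\]
Assume $\beta>0$ and $s\ge1$. Split an arbitrary $x$ into its $s$ largest entries and a remainder $x'$. Then $\|x'\|_p\le s^{-\gamma}\|x\|_1$ and $\|Xx'\|_p\le KD^\gamma\|x'\|_p$. Consequently,
\[
\beta\|x\|_\infty\le\|Xx\|_1+\zeta\|x\|_1,\qquad\zeta:=K(D/s)^\gamma.
\]

\noindent$\bullet$ \emph{Duality and parameters.}
The right side is the support function of the compact convex set
$\{X^\top\delta+z:\|\delta\|_\infty\le1,\ \|z\|_\infty\le\zeta\}$.
This set therefore contains $\beta e_a$ for each action $a$. If $\zeta\le\beta/4$, normalizing the corresponding $\delta$ shows that the family is $(2\zeta/\beta,2/\beta)$-isolated.

For (a), take $D=\lfloor CK\rfloor+1$, so that $n>Cd$ for large $d$. For any $\gamma<\gamma_*$, a choice of $\lambda$ close to $1$ makes $\beta>0$. Then $s=\Theta(d)$ and $2\zeta/\beta=\mathcal O(d^{-\gamma})$.

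For (b), take $K=3$, $\lambda=5/4$, $D=\lceil e^{\sqrt{\log d}}\rceil$ and $\gamma=1/(10\log D)$. Then $\beta\to\frac74-\frac54e^{1/10}>\frac13$ and $\zeta=\exp(-(1+o(1))\sqrt{\log d}/10)$. Add an anchor on three unused items.

\subsection{Proofs of Theorems~\ref{thm:regret} and~\ref{thm:any}}

Both results follow from the next lemma. There are finitely many covering sets, so by passing to subsequences we may assume that $\Ae$ does not depend on $T$.

\begin{lemma}\label{lem}
Let $g>0$ and $\varepsilon\in(0,1]$. Suppose that $\ip{\theta}{a_0}=\ip{\theta}{a}+g$ for every $a\ne a_0$, and that
\[
\ip{\delta}{a_0}=0,\qquad\max_{a\in\A}\ip{\delta}{a}=2g,\qquad\|\delta\|_{\Ae}\le2g\varepsilon.
\]
Let $R$ be the largest regret over environments with standard Gaussian noise that either stay at $\theta$ or switch once to $\theta+\delta$ after round $T/2$. Under Assumption~\ref{ass}, for all large $T$:

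(i) if $\varepsilon\le1/2$, every cover-based algorithm has $R\ge\sqrt T/(200\varepsilon)$;

(ii) round-robin DAL has $R\ge\sqrt{\Ne T\log T}/(20\varepsilon)$.
\end{lemma}

\begin{proof}
For a length $W=\mathcal O(\sqrt{T\log T})$ chosen below, take $J=\lfloor T/(2W)\rfloor\ge T/(3W)$ disjoint windows $I_j$ after round $T/2$. Let $\mathbb P_0$ be the stationary law, and $\mathbb P_j$ the law with a change at the start of $I_j$.

Let $U$ be the expected number of suboptimal choices in a $T$-step stationary run of $\B$. Until the first reset, $\B$ performs a prefix of such a run under $\mathbb P_0$. Assumption~\ref{ass} gives $U/J\to0$.

\noindent$\bullet$ \emph{Part (i).}
Set $W=\lceil\sqrt T/(g\varepsilon)\rceil$ and suppose the claim fails. Under $\mathbb P_0$, let $n_j$ be the expected number of rounds of $I_j$ spent away from $a_0$. Let $u_j$ be the probability that the first copy of $\B$ leaves $a_0$ in $I_j$. Then $\sum_jn_j\le R/g$ and $\sum_ju_j\le U$. Some $j$ therefore has both $n_j\le3R/(gJ)$ and $u_j\le3U/J$.

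Let $E$ be the event that only actions of $\Ae\cup\{a_0\}$ are played in $I_j$. Resets have vanishing probability, so $\mathbb P_0(E)=1-o(1)$. Stop the experiment when any other action is first selected in $I_j$, before its reward is seen, or at the end of $I_j$. This stopped experiment determines $E$. By the chain rule, its KL divergence from $\mathbb P_0$ to $\mathbb P_j$ is at most
\[
2g^2\varepsilon^2n_j\le18g\varepsilon^2RW/T\le0.09+o(1).
\]
Pinsker's inequality gives $\mathbb P_j(E)\ge1/2$. On $E$, every round of $I_j$ costs at least $g$ under $\mathbb P_j$. Thus $R\ge gW/2$, a contradiction.

\noindent$\bullet$ \emph{Part (ii).}
Set $W=\lceil\sqrt{\Ne T\log T}/(g\varepsilon)\rceil$ and suppose the claim fails. Let $Q$ be the initial cycle length. Under $\mathbb P_0$, there is no alarm with probability $1-o(1)$, and each complete cycle costs at least $g\Ne/2$. Hence $\lfloor T/Q\rfloor\le(2+o(1))R/(g\Ne)$.

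Consider the run with resets disabled, which agrees with DAL until the first alarm. In any window, each probe receives at most
\[
n:=W/Q+1\le\big(\tfrac1{10}+o(1)\big)\frac{\log T}{g^2\varepsilon^2}
\]
forced samples. For one probe's history through the end of $I_j$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ has second moment at most $e^{4g^2\varepsilon^2n}\le\sqrt T$ under $\mathbb P_0$. By Cauchy--Schwarz, its detector has raised an alarm by then with $\mathbb P_j$-probability at most $(\delta_{\mathrm F}\sqrt T)^{1/2}\le T^{-1/4}$. A union bound excludes all alarms with probability $1-o(1)$.

Couple the noise under the two laws. The learner $\B$ sees identical data until it first leaves $a_0$ in $I_j$, and for some $j$ that departure has probability at most $U/J=o(1)$. For this $j$, with $\mathbb P_j$-probability $1-o(1)$, DAL plays $a_0$ in all but $\Ne n=\mathcal O(\log T)$ rounds of $I_j$. Thus $R\ge(1-o(1))gW$, a contradiction.
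\end{proof}

We apply the lemma with $g=1/52$. For either family of triples, give every item mean $1/2$, except for a private item of the anchor, which has mean $1/2+g$. All changes below have size $2g=1/26$, and those on triples keep the parameter in $[0,1]^d$.

\noindent$\bullet$ \emph{Theorem~\ref{thm:regret}.}
Some action $a$ lies outside $\Ae\cup\{a_0\}$. Take $\delta=2g\delta^a$. Lemma~\ref{lem}(i) proves the first claim, and (ii) proves the second when $\Ne\ge d/4$. If $\Ne<d/4$, some item $v$ belongs to an action but not to $a_0$ or any probe. Then $\delta=2ge_v$ satisfies the lemma for every $\varepsilon>0$, and $\varepsilon=d^{-2}$ suffices.

\noindent$\bullet$ \emph{Theorem~\ref{thm:any}(a).}
The case $\Ne<d/4$ is handled in the same way. If $\Ne\ge d/4$ and some $a\ne a_0$ is omitted, use $\delta=2g\delta^a$ and $\varepsilon=e^{-\sqrt{\log d}/11}$. Otherwise $\Ne\ge\frac d4e^{\sqrt{\log d}}$, and we use $\delta=2g\delta^a$ for any $a\ne a_0$, with $\varepsilon=1$.

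\noindent$\bullet$ \emph{Theorem~\ref{thm:any}(b).}
Let $n=d-1$. When $n$ is a power of four, $\mathbb R^n$ has $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$~\cite{ccks}. Take these vectors and $a_0=e_d$ as the actions, and set $\theta=ge_d$.

If $\Ne\ge n^2/2$, take $\delta=2ga$ for any $a\ne a_0$, with $\varepsilon=1$. If $n/2\le\Ne<n^2/2$, take $\delta=2ga$ for an omitted $a\ne a_0$, with $\varepsilon=n^{-1/2}$. In both cases $\sqrt{\Ne}/\varepsilon\ge n/\sqrt2$.

If $\Ne<n/2$, let $\Pi$ project onto the orthogonal complement of $\Ae\cup\{a_0\}$, and choose an action $a$ maximizing $\|\Pi a\|_2$. Averaging over one of the bases gives $\|\Pi a\|_2^2\ge1/2$. The change $\delta=2g\Pi a/\|\Pi a\|_2^2$ satisfies the lemma for every $\varepsilon>0$. In all three cases $\|\theta+\delta\|_2\le4g<1$, and Lemma~\ref{lem}(ii) completes the proof.

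\subsection{Proof of Theorem~\ref{thm:upper}}

We use the regret decomposition of~\cite{dal}, after showing that some probe collects enough evidence. We may assume $(N_T+1)\Gamma\le T$, since otherwise the trivial bound $\bar\Delta T$ suffices. Note that $m\le2\Gamma$.

Fix a change and let $\Delta_i$ be its shift at probe $i$. We claim that, with probability at least $1-T^{-3}$, some probe satisfies
\begin{equation}\label{eq:evidence}
n_i\Delta_i^2\ge\frac{mL^2}{4\Gamma H_m\log T}.
\end{equation}
Proposition~\ref{prop:vol} gives $\sum_i\Delta_i^2\ge mw^2L^2$, which proves the claim for the round-robin sweep. It also implies that, for some $r\in[m]$, the $r$th largest squared shift is at least $mw^2L^2/(rH_m)$. After the shuffle, one of the $r$ largest shifts occupies a position $i\le\lceil3(m/r)\log T\rceil$, except with probability at most $T^{-3}$. That probe has $n_i\ge r/(4\log T)$, which proves~\eqref{eq:evidence} for the harmonic sweep.

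For two adjacent windows of $n$ samples of one probe, the noise averages differ by more than $\sigma\sqrt{24\log T/n}$ with probability at most $2T^{-6}$. Let $\mathcal G$ be the event that no such deviation occurs and that~\eqref{eq:evidence} holds at every change. A union bound gives $\mathbb P(\mathcal G^c)=\mathcal O(T^{-2})$.

On $\mathcal G$, the $j$th restart occurs in $[\nu_j,\nu_j+uQ_j)$, unless the horizon ends first. To see this inductively, note that a history collected within one segment raises no alarm. By separation, at least $uQ_j$ rounds lie between the previous restart and $\nu_j$. Absent an earlier alarm, the probe in~\eqref{eq:evidence} therefore has $n=un_i$ samples on each side of the change by round $\nu_j+uQ_j-1$. Its shift is at least $10\sigma\sqrt{\log T/n}$, which exceeds twice the threshold and forces an alarm.

On $\mathcal G$, the number of forced rounds is at most $\sqrt{\Gamma(N_T+1)T}+(N_T+1)M$. The total detection delay is at most
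\[
\sum_{j=1}^{N_T}uQ_j\le4uM\sqrt{N_TT/\Gamma}.
\]
Since $M\le m(H_m+1)$, we have $uM=\tO((1+\sigma^2/L^2)\Gamma)$. Both counts therefore contribute the claimed order.

Finally, condition on the shuffle and the forced observations. These determine $\mathcal G$ and the restarts, without affecting the noise in the other rounds. On $\mathcal G$, the remaining rounds form at most $N_T+1$ fresh stationary runs of $\B$, of total length at most $T$. By concavity, their expected regret is at most $(N_T+1)R_\B(T/(N_T+1))$. The event $\mathcal G^c$ adds $\mathcal O(\bar\Delta/T)$, which completes the proof.

\end{document}
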